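# The Price of Heterogeneity for Local Methods in Non-Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed stochastic variational inequalities (VIs) on unbounded domains when the average operator is non-monotone but has a Minty solution. For any number of nodes, local steps and communication rounds (at least four), any noise level, and any concave modulus of heterogeneity, we determine the optimal dimension-free convergence rate up to absolute constants. The result covers both bounded heterogeneity and second-order similarity.

For $L$-Lipschitz, $\delta$-similar operators with exact oracles and initial distance $\Omega$, the optimal squared residual after $R$ rounds with sufficiently many local steps is $\Theta(\delta L\Omega^2/R)$. A new local extragradient method attains it with about $L/\delta$ local steps per round. Further local steps do not help until their number is exponential in the dimension, at which point $O(\delta^2\Omega^2/R)$ becomes attainable. The lower bounds hold for all randomized algorithms and follow from a general reduction that also transfers hardness from strongly monotone VIs to Minty VIs. On time-varying networks, the results are tight up to a logarithm of the number of nodes.

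## 1 Introduction

Adversarial training on data held by many devices leads to distributed saddle-point problems and, more generally, to distributed VIs. Each of $M$ nodes can sample its own operator $F_m:\mathbb R^d\to\mathbb R^d$. The nodes seek a zero of $F=\frac1M\sum_mF_m$. Monotonicity is unrealistic in such applications, and the usual substitute is the existence of a Minty solution $z^*$:

$$\langle F(z),z-z^*\rangle\ge0\qquad\text{for all }z\in\mathbb R^d.\tag{1}$$

Since communication is expensive, nodes make several local steps between exchanges. Beznosikov et al. [1] analyzed extragradient with local steps under the heterogeneity bound $\|F_m-F\|\le D$. Their guarantees tend to zero for monotone operators. Under (1) alone, their bound on $\|F\|^2$ has a floor of order at least $DL\Omega$, however long the method runs. This leaves a basic question: how much communication can local steps save on heterogeneous non-monotone problems?

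Monotone theory suggests an answer. If every $F_m-F$ is $\delta$-Lipschitz, local work replaces $L$ by $\delta$ in the number of rounds [7, 8]. One would therefore expect the rate $L^2\Omega^2/R$ of synchronized extragradient to improve to $\delta^2\Omega^2/R$. We show that exhaustive local search achieves this, and that efficient methods achieve exactly the geometric mean of the two rates.

**Our contributions.**

1. We give a local extragradient method with no error floor under (1). Its local steps are as productive as synchronized steps, up to a limit set by heterogeneity and noise.
2. We prove that the better of this method and minibatch extragradient is optimal, up to absolute constants, for every concave modulus of heterogeneity (Theorem 5.1). We extend this to the networks of [1] (Corollary 5.4).
3. We prove an unconditional gap between communication and computation: exponential local work saves a further factor $L/\delta$ of rounds, and subexponential local work does not (Theorem 5.2).
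4. We give a reduction that produces Minty lower bounds under any communication protocol (Theorem 5.3).

## 2 Related Work

**Minty VIs.** The extragradient method [2] has squared residual $O(L^2\Omega^2/N)$ after $N$ steps under (1) [3], and large batches extend this to noisy oracles [4]. Decentralized variants appear in [1, 5]. Cutting planes give complexity polynomial in $d$ and $\log(1/\varepsilon)$ [6]. We study dimension-free rates.

**Local steps and similarity.** Round complexities depending on $\delta$ in place of $L$ are known for convex minimization [9, 10], monotone VIs [7, 8], and non-convex minimization [11]. Woodworth et al. [12] characterized homogeneous convex optimization with intermittent communication up to logarithms. Recent works [13, 14] study the analogous question for monotone VIs, and [13] lists heterogeneous workers as open. We know of no earlier published result determining the benefit of local steps under (1).

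| Method | Heterogeneity | Squared residual |
|---|---|---|
| Local extragradient [1] | $D$ | bound does not tend to zero |
| Synchronized extragradient [3] | arbitrary | $O(L^2\Omega^2/R)$ |
| This paper | $\delta\le L$ | $\Theta(L^2\Omega^2/K+\delta L\Omega^2/R)$ |
| This paper | $D$ | $\Theta(L^2\Omega^2/K+\min\{L^2\Omega^2/R,\ DL\Omega/\sqrt R\})$ |

*Table 1: Rates under (1) with exact oracles, $R$ rounds, and $K$ oracle calls per node.*

**Techniques.** Our method uses a drift correction and a proximal term as in [9, 15]. Its outer step is in the spirit of hybrid proximal methods [16] and sliding [8]. Lemma B.1 is a version of the hard fixed-point construction of Hirsch, Papadimitriou and Vavasis [17], whose Euclidean form is due to Rubinstein [18]. We include a proof. Chains split between nodes, random rotations, and randomly revealed coordinates come from [10, 19, 20]. Our additions are an outer step that needs no solution of the local subproblem, and the coupling of a weak chain to a hard fixed-point problem.

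## 3 Algorithm

Computation proceeds in $R$ rounds. In a round, each node makes up to $\tau$ adaptive calls to its own oracle, and then all nodes exchange messages. We write $K=\tau R$.

Algorithm 1 has three integer parameters: $N$ epochs, $H$ local steps per epoch, and batch size $b$. Let $\widehat F_1(z)$ be the mean of $b$ fresh samples at node 1. Let $\widetilde F_m(z)$ be the mean of $Hb$ fresh samples at node $m$. The correction

$$\mathcal C(z)=\frac1M\sum_m\widetilde F_m(z)-\widetilde F_1(z)$$

is an unbiased estimate of $F(z)-F_1(z)$.

> **Algorithm 1: Corrected Local Extragradient**
>
> **initialize:** $w^0=0$, $\gamma=1/(4L)$, $\lambda=L/H$.
>
> **for** $k=0,\dots,N-1$:
>
> 1. The nodes compute $v=\mathcal C(w^k)$.
> 2. Node 1 sets $z_0=w^k$ and, for $t=0,\dots,H-1$, computes
> $$x_t=z_t-\gamma\big(\widehat F_1(z_t)+v+\lambda(z_t-w^k)\big),\qquad g_t=\widehat F_1(x_t),$$
> $$z_{t+1}=z_t-\gamma\big(g_t+v+\lambda(x_t-w^k)\big).$$
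> 3. Node 1 draws $x^k$ uniformly from $x_0,\dots,x_{H-1}$ and sends $x^k$ and $\bar g=\frac1H\sum_tg_t$.
> 4. The nodes compute $w^{k+1}=w^k-\frac1{12\lambda}\big(\bar g+\mathcal C(x^k)\big)$.
>
> **output:** $\hat z=x^k$ with $k$ uniform in $\{0,\dots,N-1\}$.

If $Hb\le\tau$, an epoch fits into four rounds. Each message holds at most two vectors.

The local problem in line 2 need not be monotone or have a Minty solution, so the local iterates may cycle forever. We use only the fact that the average of $F$ along their trajectory gives a direction of progress towards $z^*$. Line 4 estimates this average without bias by consulting the other nodes at one random point.

## 4 Setting and Assumptions

**Assumption 4.1 (Lipschitzness).** Every $F_m$ is $L$-Lipschitz.

**Assumption 4.2 (Minty solution).** Inequality (1) holds for some $z^*$ with $\|z^*\|\le\Omega$.

By continuity, this implies $F(z^*)=0$.

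**Assumption 4.3 (Bounded noise).** Every call uses an independent sample $\xi$, with $\mathbb EF_m(z,\xi)=F_m(z)$ and $\mathbb E\|F_m(z,\xi)-F_m(z)\|^2\le\sigma^2$.

**Assumption 4.4 ($\omega$-heterogeneity).** For a nondecreasing concave function $\omega:[0,\infty)\to[0,\infty)$ and all $m,z,z'$,

$$\|(F_m-F)(z)-(F_m-F)(z')\|\le\omega(\|z-z'\|).$$

Similarity is the case $\omega(t)=\delta t$. The $D$-heterogeneity of [1] gives $\omega\equiv2D$. Hölder moduli and minima of such bounds are also covered. For $r>0$, concavity gives

$$\omega(r)\min\{1,t/r\}\le\omega(t)\le\omega(r)\max\{1,t/r\}.\tag{2}$$

In the lower bounds, algorithms may use shared randomness, query arbitrary points, and send messages of any size. The output may depend on everything that any node has seen. The letters $c,C$ denote positive absolute constants.

The last assumption, taken from [1], is used only in Corollary 5.4. In that model, iteration $k$ consists of one oracle call per node and an exchange of messages along the support of a symmetric doubly stochastic matrix $W^k$.

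**Assumption 4.5 (Expected consensus rate).** The matrices $W^k$ are independent. For some $p\in(0,1]$, every block product $W=W^{l\tau}\cdots W^{(l+1)\tau-1}$ and every matrix $Z$ with $M$ columns satisfy $\mathbb E\|ZW-\bar Z\|_F^2\le(1-p)\|Z-\bar Z\|_F^2$, where $\bar Z=Z\mathbf 1\mathbf 1^\top/M$.

## 5 Main Results

Define

$$\mathcal E(R,\tau)=\min\left\{L^2\Omega^2,\ \frac{L^2\Omega^2}{K}+\frac{\sigma L\Omega}{\sqrt{MK}}+\min\left\{\frac{L^2\Omega^2}{R},\ \frac{L\Omega}{\sqrt R}\,\omega\Big(\frac{\Omega}{\sqrt R}\Big)+\frac{\sigma L\Omega}{\sqrt K}\right\}\right\}.$$

**Theorem 5.1 (Main theorem).** *Let $M\ge2$, $R\ge4$, $\tau\ge1$, and consider problems satisfying Assumptions 4.1–4.4.*

- ***Upper bound.*** *In every dimension, one of Algorithm 1, minibatch extragradient, and the output $\hat z=0$ guarantees $\mathbb E\|F(\hat z)\|^2\le C\mathcal E(R,\tau)$. The choice depends only on the parameters.*
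- ***Lower bound.*** *If $d\ge CK\log^2(MK)$, every algorithm has $\mathbb E\|F(\hat z)\|^2\ge c\,\mathcal E(R,\tau)$ on some problem. For $\omega\equiv2D$, this problem also satisfies $\|F_m-F\|\le D$.*

All proofs are in the supplementary material. Heterogeneity enters the rate only through its value at the scale $\Omega/\sqrt R$. We discuss the two standard cases with $\sigma=0$.

- **Similarity.** For $\delta\le L$, the number of rounds needed for $\mathbb E\|F\|^2\le\varepsilon^2$ is, up to an additive constant,
$$\Theta\left(\Big(\frac1\tau+\frac\delta L\Big)\frac{L^2\Omega^2}{\varepsilon^2}\right).$$
Local steps give a linear saving up to $\tau\approx L/\delta$ and none afterwards. At that value, Algorithm 1 is optimal in both rounds and oracle calls per node.

- **Bounded heterogeneity.** The term $DL\Omega$ in [1] is unavoidable for a bounded number of rounds when $D\le L\Omega$. With more rounds it can be reduced to $DL\Omega/\sqrt R$.

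The next theorem shows that the dependence on $L$ has a computational cause.

**Theorem 5.2 (Communication versus computation).** *Let $\sigma=0$, $\omega(t)=\delta t$ with $0<\delta\le L$, $M\ge2$ and $R\ge4$. Fix the dimension $d$.*

- *If $\tau\ge(9+2L/\delta)^d$, a deterministic method sending one vector per node per round guarantees $\|F(\hat z)\|^2\le C\delta^2\Omega^2/R$.*
- *If $MK\le\exp(cd/R)$, every algorithm has $\mathbb E\|F(\hat z)\|^2\ge c\,\delta L\Omega^2/R$ on some problem.*

In monotone theory, one may assume that regularized local subproblems are solved accurately, because this can be done efficiently. Under (1), that assumption changes the round complexity.

Our lower bounds come from the following reduction.

**Theorem 5.3 (Transfer theorem).** *There is an absolute constant $\kappa>0$ and, for every $Q\ge2$, a random map $P$ on a space of dimension $O(\log Q)$ with the following property. Let $G_1,\dots,G_M$ be $L/2$-Lipschitz operators on $\mathbb R^n$ with mean $G$. Suppose that $g>0$, that $\theta:\mathbb R^n\to[0,1]$ is $\sqrt{L/g}$-Lipschitz, and that*

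$$\langle G(x),x-x^*\rangle\ge g\,\theta(x)\qquad\text{for all }x.\tag{3}$$

*Then the operators*

$$F_m(x,y)=\Big(G_m(x),\ \kappa Ly+\kappa\sqrt{Lg}\;\theta(x)\,P\big(y\sqrt{L/g}\big)\Big)\tag{4}$$

*are $L$-Lipschitz, and their mean has the Minty solution $(x^*,0)$. They have the same heterogeneity and noise as the $G_m$.*

*Let $\mathcal A$ be an algorithm making at most $Q$ calls in total. Let $\mathcal A'$ be the algorithm for $(G_m)$ that runs $\mathcal A$ and computes the second block of (4) itself, with $\theta$ replaced by $1$. Then the output $\hat z$ of $\mathcal A$ on (4) satisfies*

$$\Pr\big[\|F(\hat z)\|^2\ge cLg\big]\ \ge\ \Pr\big[\theta=1\text{ at all queries and at the output of }\mathcal A'\big]-\tfrac18.$$

For example, let $G$ be $\mu$-strongly monotone with zero $x^*$. Write $[t]=\min\{1,\max\{0,t\}\}$. We may take $g=\mu\Omega^2/16$ and $\theta(x)=[4\|x-x^*\|/\Omega-1]$. Thus reaching residual $\varepsilon$ under (1) is at least as hard as querying or outputting a point within $\Omega/2$ of the solution of a strongly monotone problem with $\mu\asymp\varepsilon^2/(L\Omega^2)$. This holds for any communication protocol with shared randomness. In particular, it explains why the strongly monotone complexity $\delta/\mu$ of [7] becomes $\delta L\Omega^2/\varepsilon^2$.

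**Corollary 5.4 (Time-varying networks).** *Let Assumptions 4.1–4.5 hold, with $M\ge2$, $R\ge4$ and $\chi=\lceil\tau/p\rceil$. On every such network, error $C\mathcal E(R,\chi)$ is attainable in an expected $O(\chi R\log M)$ iterations. On some such network, and in sufficiently high dimension, every algorithm running for $\chi R$ iterations has worst-case error at least $c\,\mathcal E(R,\chi)$.*

The upper bound in this corollary forwards messages instead of averaging them, so its messages are larger than those of [1].

## 6 Conclusion

We determined the optimal dimension-free rate of local methods for heterogeneous Minty VIs. Local steps can save many rounds, but the saving is smaller than monotone theory suggests, and recovering the difference takes exponential local work.

Our upper bounds apply to saddle-point problems. The hard instances are general VIs, and we do not know whether the lower bounds persist for saddle-point operators. It also remains open whether the rates can be attained by a method without a distinguished node that uses one gossip step per iteration.

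# Supplementary Material

## A Upper Bounds

### A.1 One extragradient step

**Lemma A.1.** *Let $A$ be $\ell$-Lipschitz with $\gamma\ell\le1/2$. Let $\widehat A$ denote fresh unbiased estimates with variance at most $s^2$. Put $x=z-\gamma\widehat A(z)$ and $z^+=z-\gamma\widehat A(x)$. For any fixed $u$,*

$$\mathbb E\|z^+-u\|^2\le\|z-u\|^2-2\gamma\,\mathbb E\langle A(x),x-u\rangle-\tfrac{\gamma^2}6\mathbb E\|A(x)\|^2+4\gamma^2s^2.$$

*Proof.* Expanding squares gives

$$\|z^+-u\|^2=\|z-u\|^2-2\gamma\langle\widehat A(x),x-u\rangle+\|z^+-x\|^2-\|z-x\|^2.$$

Lipschitzness and the variance bound give

$$\mathbb E\|z^+-x\|^2\le\gamma^2s^2+\gamma^2\mathbb E\|A(x)-\widehat A(z)\|^2\le\tfrac12\mathbb E\|z-x\|^2+3\gamma^2s^2.$$

Also $\gamma\|A(x)\|\le\frac32\|z-x\|+\gamma\|\widehat A(z)-A(z)\|$, so $\gamma^2\mathbb E\|A(x)\|^2\le3\mathbb E\|z-x\|^2+4\gamma^2s^2$. Combining these relations proves the claim. ∎

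### A.2 Convergence of Algorithm 1

**Lemma A.2.** *Let $r=\Omega/\sqrt N$. If $4H\omega(r)\le Lr$ and $H\sigma^2\le bL^2r^2$, then Algorithm 1 satisfies $\mathbb E\|F(\hat z)\|^2\le1800\,L^2\Omega^2/(NH)$.*

*Proof.* Fix an epoch and condition on its start $w=w^k$. Write $x=x^k$ and

$$A(z)=F_1(z)+v+\lambda(z-w),\qquad e=F(x)-F_1(x)-v.$$

Then

$$F(x)=A(x)-\lambda(x-w)+e.\tag{5}$$

Set $S=\mathbb E\|A(x)\|^2$, $V=\mathbb E\|x-w\|^2$ and $Z=\mathbb E\|z_H-w\|^2$.

The hypotheses say that $\omega(r)\le\lambda r/4$ and $\sigma^2/b\le L\lambda r^2$. The variance of $\mathcal C$ is at most $(1-1/M)\sigma^2/(Hb)\le\lambda^2r^2$. By Assumption 4.4 and (2),

$$\mathbb E\|e\|^2\le2\omega(r)^2(1+V/r^2)+2\lambda^2r^2\le\lambda^2(V/8+3r^2).\tag{6}$$

Given $v$, the operator $A$ is $2L$-Lipschitz. Apply Lemma A.1 with $u=w$, sum over $t$, and divide by $2\gamma H=1/(2\lambda)$:

$$\mathbb E\langle A(x),w-x\rangle\ge2\lambda Z+\frac S{48L}-\frac{\lambda r^2}2.\tag{7}$$

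Let $\hat g=\bar g+\mathcal C(x)$. The index of $x$ is uniform, so $\mathbb E\hat g=\mathbb EF(x)$. We use (1), then (5)–(7) and the inequality $\langle e,x-w\rangle\le\|e\|^2/\lambda+\lambda\|x-w\|^2/4$:

$$\mathbb E\langle\hat g,w-z^*\rangle\ge\mathbb E\langle F(x),w-x\rangle\ge2\lambda Z+\frac58\lambda V+\frac S{48L}-4\lambda r^2.\tag{8}$$

Summing the updates of $z_t$ shows that

$$\hat g=4\lambda(w-z_H)-\frac\lambda H\sum_t(x_t-w)+e+\nu,$$

where $\nu$ is the conditionally centered noise of $\mathcal C(x)$. Hence

$$\mathbb E\|\hat g\|^2\le3\big(16\lambda^2Z+\lambda^2V+\mathbb E\|e\|^2\big)+\lambda^2r^2\le\lambda^2(48Z+4V+10r^2).\tag{9}$$

Substitute (8) and (9) into the update in line 4. The terms in $Z$ cancel, and

$$\mathbb E\|w^{k+1}-z^*\|^2\le\|w-z^*\|^2-\Phi+r^2,\qquad\Phi:=\frac V{16}+\frac S{288\lambda L}.$$

Telescoping shows that $\mathbb E\Phi$, averaged over the epochs, is at most $\Omega^2/N+r^2=2r^2$. Finally, (5), (6) and $\lambda\le L$ give

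$$\mathbb E\|F(x)\|^2\le3S+\lambda^2(4V+9r^2)\le\lambda L(864\Phi+9r^2).$$

Averaging over the epochs proves the claim, since $\lambda Lr^2=L^2\Omega^2/(NH)$. ∎

### A.3 Upper bound in Theorem 5.1

The output $0$ has $\|F(0)\|^2\le L^2\Omega^2$. This settles the case $\sigma>L\Omega\sqrt{MK}$, so assume the opposite.

*Minibatch extragradient.* Run $N=\lfloor\min\{R/2,L\Omega\sqrt{MK}/\sigma\}\rfloor\ge1$ extragradient steps on $F$ with stepsize $1/(2L)$. Spend $\lfloor R/(2N)\rfloor$ rounds on each evaluation, which gives variance at most $4N\sigma^2/(MK)$. Output a uniformly chosen extrapolation point. Lemma A.1 with $u=z^*$ gives

$$\mathbb E\|F(\hat z)\|^2\le24\Big(\frac{L^2\Omega^2}N+\frac{4N\sigma^2}{MK}\Big)\le C\Big(\frac{L^2\Omega^2}R+\frac{\sigma L\Omega}{\sqrt{MK}}\Big).\tag{10}$$

*Algorithm 1.* Take $N=\lfloor R/4\rfloor$, $r=\Omega/\sqrt N$, and

$$h=\min\Big\{\tau,\ \frac{Lr}{4\omega(r)},\ \frac{Lr\sqrt\tau}{2\sigma}\Big\}.$$

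If $h\ge1$, the choices $H=\lfloor h\rfloor$ and $b=\lfloor\tau/H\rfloor\ge\tau/(2H)$ satisfy the hypotheses of Lemma A.2. Using (2),

$$\mathbb E\|F(\hat z)\|^2\le\frac{3600L^2r^2}h\le C\Big(\frac{L^2\Omega^2}K+\frac{L\Omega}{\sqrt R}\,\omega\Big(\frac\Omega{\sqrt R}\Big)+\frac{\sigma L\Omega}{\sqrt K}\Big).\tag{11}$$

If $h<1$, the inner minimum in $\mathcal E$ is at least $cL^2\Omega^2/R$, so (10) suffices. Taking the best available bound completes the proof. ∎

### A.4 Upper bound in Theorem 5.2

Use $N=\lfloor R/3\rfloor$ epochs of three rounds. Put $r=4\Omega/\sqrt N$ and $a=\delta r$, and start at $w=0$.

In the first round of an epoch, the nodes compute $F(w)$. On the ball $\mathcal B$ of radius $r$ around $w$, the operator $G=F_1+F(w)-F_1(w)$ is within $a$ of $F$.

In the second round, node 1 scans a $\min\{a/L,r/4\}$-net of $\mathcal B$ with at most $(9+2L/\delta)^d$ points. It looks for $x$ such that

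$$\|G(x)\|\le8a\qquad\text{or}\qquad\langle G(x),w-x\rangle\ge\tfrac r2\|G(x)\|.$$

Such a point exists. By Brouwer's theorem, the VI for $G$ on $\mathcal B$ has a solution $x^\circ$, and this solution satisfies $\langle G(x^\circ),w-x^\circ\rangle=r\|G(x^\circ)\|$. If the nearest net point $x$ has $\|G(x)\|>8a$, then

$$\langle G(x),w-x\rangle\ge r(\|G(x)\|-2a)-\tfrac r4\|G(x)\|\ge\tfrac r2\|G(x)\|.$$

If $\|G(x)\|\le8a$, the method stops and outputs $x$, for which $\|F(x)\|\le9\delta r$. Otherwise $F(x)\ne0$ and

$$\langle F(x),w-z^*\rangle\ge\langle F(x),w-x\rangle\ge\tfrac{3r}8\|G(x)\|\ge\tfrac r3\|F(x)\|.$$

In the third round the nodes compute $F(x)$ and replace $w$ by $w-\frac r3F(x)/\|F(x)\|$. This decreases $\|w-z^*\|^2$ by at least $r^2/9$. Since $Nr^2/9>\Omega^2$, the method stops within $N$ epochs. ∎

## B Proof of the Transfer Theorem

We use the standard spherical cap bound: if $u$ is uniform on the unit sphere of $\mathbb R^n$, then $\Pr[\langle u,x\rangle>t\|x\|]\le e^{-nt^2/2}$.

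**Lemma B.1.** *There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. For every $Q\ge2$ there is a random $C_0$-Lipschitz map $P$ in dimension $O(\log Q)$, with $\|P\|\le C_0$, such that the output $y$ of any algorithm making $Q$ queries to $P$ satisfies $\|y+P(y)\|\ge c_0$ with probability at least $7/8$.*

*Proof.* We move the zero of the identity map to the end of a long random curve.

**Step 1: the curve.** Let $J=3(Q+1)$, and split $\mathbb R^{3n}$ into three orthogonal blocks. Draw independent unit vectors $v_1,\dots,v_{J+2}$, with $v_i$ uniform in block $i\bmod3$. If $|\langle v_i,v_j\rangle|>1/10$ for some $i\ne j$, set $P=0$. In Steps 1–3, assume that this does not happen.

Let $\varphi(t)=\sqrt{8/9}\,\sin^2(\pi t/3)$ on $[0,3]$, and $\varphi=0$ elsewhere. For $t\in[0,J]$ put

$$U(t)=\sum_i\varphi(t+3-i)\,v_i,\qquad\eta(t)=1-(1-t)_+^2,\qquad\Gamma(t)=\eta(t)U(t).$$

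On $[k-1,k]$ only the orthonormal vectors $v_k,v_{k+1},v_{k+2}$ occur. The identity $\sum_{j=0}^2\sin^4(x+\pi j/3)=9/8$ gives $\|U\|=1$. Hence $\Gamma(0)=0$, $\|\Gamma\|=\eta$ and $\langle\Gamma,\Gamma'\rangle\ge0$. Moreover, $\Gamma'$ is bounded and Lipschitz with an absolute constant $C_1$.

We claim that, for an absolute constant $c_1>0$,

$$\|\Gamma(t)-\Gamma(t')\|\ge c_1\min\{1,|t-t'|\}.\tag{12}$$

First consider the coefficient curve $t\mapsto(\varphi(t+3-i))_{i\in\mathbb Z}$. It has constant nonzero speed and a Lipschitz derivative, so it satisfies (12) for small $|t-t'|$. For $|t-t'|\ge3$ the supports are disjoint. The curve is injective, because its support identifies the integer or open unit interval containing $t$, and its last nonzero coefficient increases on that interval. Invariance under integer shifts and compactness now cover the intermediate distances.

A difference of two coefficient vectors has at most six nonzero entries, and the Gram matrix of any six $v_i$ is at least $I/2$. So $U$ satisfies (12). Finally,

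$$\|\Gamma(t)-\Gamma(t')\|^2=(\eta(t)-\eta(t'))^2+\eta(t)\eta(t')\|U(t)-U(t')\|^2.$$

The first term gives (12) when $\min\{t,t'\}<1/2$, and the second gives it otherwise. In particular, $\|\Gamma'\|\ge c_1$.

**Step 2: projection onto the curve.** Fix an absolute $s_0\in(0,1/4)$ with $9s_0<c_1$ and $8s_0C_1\le c_1^2$. Let $y,y'$ be within $4s_0$ of the curve, with $\|y-y'\|\le s_0$, and let $\Gamma(t),\Gamma(t')$ be nearest points. Put $\Delta=\Gamma(t')-\Gamma(t)$. Then $\|\Delta\|\le9s_0$, so (12) gives $\|\Delta\|\ge c_1|t-t'|$.

Optimality of $t$ gives $(t'-t)\langle y-\Gamma(t),\Gamma'(t)\rangle\le0$. By Taylor's formula, $\langle y-\Gamma(t),\Delta\rangle\le2s_0C_1|t-t'|^2$. Adding the symmetric inequality,

$$\|\Delta\|^2+\langle y-y',\Delta\rangle\le4s_0C_1|t-t'|^2\le\tfrac12\|\Delta\|^2.$$

Thus $|t-t'|\le2\|y-y'\|/c_1$. In this neighborhood of the curve, the nearest parameter is therefore unique and locally Lipschitz with an absolute constant.

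**Step 3: the map.** Let $s$ be the distance from $y$ to the curve. If $s\le3s_0$, let $t$ be the nearest parameter and write $\nu=y-\Gamma(t)$, $T=\Gamma'(t)/\|\Gamma'(t)\|$ and $\eta=\eta(t)$. Define $\rho(y)=y+P(y)$ by

$$\rho(y)=\begin{cases}\nu-(s_0-s)T,&s\le s_0,\\ \nu+(s/s_0-1)(\Gamma(t)+\eta T),&s_0\le s\le2s_0,\\ y+(3-s/s_0)\,\eta T,&2s_0\le s\le3s_0,\\ y,&s\ge3s_0.\end{cases}$$

The formulas agree on their common boundaries. By Step 2, $P$ is bounded and locally Lipschitz with an absolute constant, hence globally Lipschitz.

We show that $\|\rho(y)\|\ge c_0:=s_0/3$ whenever $\|y-\Gamma(J)\|>3s_0$. In the first three regions we then have $t<J$. So either $\langle\nu,T\rangle=0$, or else $t=0$, $\eta=0$ and $\langle\nu,T\rangle\le0$.

- In the first region, $\|\rho\|^2\ge s^2+(s_0-s)^2\ge s_0^2/2$.
- In the second region, let $\alpha=s/s_0-1$. If $t=0$, then $\rho=\nu$. Otherwise $\|\rho\|\ge\langle\rho,T\rangle\ge\alpha\eta$ and $\|\rho\|\ge s-2\alpha\eta$. In both cases $\|\rho\|\ge s/3$.
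- In the third region, $\eta\langle y,T\rangle\ge0$. So in the last two regions $\|\rho\|\ge\|y\|\ge s$, because the curve contains $0$.

**Step 4: the queries.** For $j\le J$, let $P^{(j)}$ be the same construction on $[0,j]$, using only $v_1,\dots,v_{j+2}$. Consider a modified run in which the $l$-th query $y_l$ is answered by $P^{(3l)}(y_l)$. Treat the output as $y_{Q+1}$. In this run, $y_l$ is independent of $(v_i)_{i\ge3l}$.

Take $n=\lceil C\log Q\rceil$. The cap bound and a union bound over $O(Q^2)$ events show that, with probability at least $7/8$, both of the following hold:

- $|\langle v_i,v_j\rangle|\le1/10$ for all $i\ne j$;
- $\langle y_l,v_i\rangle\le\|y_l\|/4$ for all $l$ and all $i\ge3l$.

For $t\ge3l-1$, the unit vector $\Gamma(t)$ is a nonnegative combination of vectors $v_i$ with $i\ge3l$, and its coefficients sum to at most $\sqrt3$. On the above event,

$$\|y_l-\Gamma(t)\|^2\ge\|y_l\|^2-\|y_l\|+1\ge\tfrac34>(3s_0)^2.$$

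Therefore $P^{(3l)}(y_l)=P(y_l)$ for every $l$, and the modified run is the true run. Its output is farther than $3s_0$ from $\Gamma(J)$, so Step 3 applies. ∎

**Proof of Theorem 5.3.** Take $P$ from Lemma B.1 and $\kappa=1/(6C_0^2)$. The second block of (4) is common to all nodes and is returned without noise. Its Lipschitz constant is at most $\kappa L(1+2C_0)\le L/2$. Its inner product with $y$ is at least

$$\kappa L\|y\|^2-\kappa C_0\sqrt{Lg}\,\theta(x)\|y\|\ge-\tfrac14\kappa C_0^2g\,\theta(x)^2\ge-g\,\theta(x).$$

Adding (3) proves that $(x^*,0)$ is a Minty solution.

Couple $\mathcal A$ and $\mathcal A'$ using the same randomness. The algorithm $\mathcal A'$ evaluates $P$ at most $Q$ times, and its other inputs are independent of $P$. By Lemma B.1, with probability at least $7/8$, the second block of (4) with $\theta=1$ has norm at least $\kappa c_0\sqrt{Lg}$ at the simulated output. If $\theta=1$ at all queries and at the output of $\mathcal A'$, the two runs coincide and this is the true second block of $F(\hat z)$. ∎

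## C Lower Bounds

Put $Q=MK$. We may assume that every node makes exactly $\tau$ calls per round.

### C.1 A bounded chain with a margin

The chain has $N$ links of $B$ coordinates each. Equip $\mathbb R^{N\times B}$ with the inner product $\frac1B\sum_{ij}\xi_{ij}\xi'_{ij}$. Recall that $[t]$ denotes clipping to $[0,1]$. Define

$$p_i=\frac1B\sum_j[\xi_{ij}-1],\qquad\alpha_i=[4p_i-2],\qquad\beta_i=\min\{1,\alpha_1,\dots,\alpha_i\},$$

$$w_i=\beta_{i-1}-\beta_i,\qquad h_{ij}(\xi)=-w_i\,[3-\xi_{ij}],$$

with $\beta_0=1$. Let $\xi^*$ have all entries equal to $3$.

**Lemma C.1.**

1. *$\|h\|\le1$, the map $h$ is $9$-Lipschitz, and $\beta_N$ is $4$-Lipschitz.*
2. *$\langle h(\xi),\xi-\xi^*\rangle\ge(1-\beta_N)/4$.*
3. *Replacing entries that are at most $1$ by $0$ changes neither $h$ nor $\beta_N$.*
4. *If at most half of the entries of link $k$ exceed $1$, then $\beta_N=0$ and $h_{ij}=0$ for all $i>k$.*

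*Proof.* The weights $w_i$ are nonnegative and sum to $1-\beta_N$, so $\|h\|\le1$. The map $\xi\mapsto\alpha$ is $4$-Lipschitz into Euclidean $\mathbb R^N$, and hence so is $\beta_N$.

The map $\alpha\mapsto w$ is continuous and piecewise affine. On each piece, the nonzero weights are differences of consecutive running minima. Its Jacobian therefore has at most two nonzero entries, each $\pm1$, in every row and column, and has norm at most $2$. Thus $w$ is $8$-Lipschitz and $h$ is $9$-Lipschitz.

If $w_i>0$, then $\alpha_i<1$, so $p_i<3/4$. Since $[3-t](3-t)\ge1-[t-1]$ for all $t$,

$$\langle h,\xi-\xi^*\rangle\ge\sum_iw_i(1-p_i)\ge(1-\beta_N)/4.$$

Claim 3 holds because $[t-1]$ and $[3-t]$ are constant for $t\le1$. In claim 4 we have $p_k\le1/2$, so $\beta_i=0$ for all $i\ge k$. ∎

### C.2 Four distributed instances

Let $(u_{ij})$ be a uniformly random orthonormal family in $\mathbb R^n$. Put

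$$r=\frac\Omega{3\sqrt N},\qquad\xi_{ij}(x)=\frac{\sqrt B}r\langle u_{ij},x\rangle,\qquad x^*=\frac{3r}{\sqrt B}\sum_{ij}u_{ij},\qquad\zeta(x)=\Big[3-\frac{\|x\|}\Omega\Big].$$

Then $\|x^*\|=\Omega$, and $x\mapsto\xi(x)$ is $1/r$-Lipschitz. A call at $x$ returns

$$\frac{a\zeta(x)}{\sqrt B}\sum_{ij}\pi_{ij}\,h_{ij}(\xi(x))\,u_{ij}+a(1-\zeta(x))\frac x{\|x\|}.\tag{13}$$

The last term is zero for $\|x\|\le2\Omega$. The amplitude $a$ and the multipliers $\pi_{ij}$ are chosen as follows.

| | Multipliers | $N$ | $64a$ |
|---|---|---|---|
| (a) | all equal to $1$ | $K+1$ | $Lr$ |
| (b) | alternating | $R+1$ | $\min\{Lr,\omega(r)\}$ |
| (c) | random, $q=1/(4\tau)$ | $2R+1$ | $\min\{Lr,\sigma\sqrt q\}$ |
| (d) | random, $q=1/(4Q)$ | $1$ | $\min\{Lr,\sigma\sqrt q\}$ |

In (a) and (b), take $B=1$. In (b), split the nodes into groups $V_0,V_1$ of sizes $\lfloor M/2\rfloor,\lceil M/2\rceil$. Node $m$ has $\pi_{i1}=M/|V_{i\bmod2}|\le3$ if $m\in V_{i\bmod2}$, and $\pi_{i1}=0$ otherwise.

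In (c) and (d), take $B=\lceil8\log(16MRN)\rceil$. Each call draws independent multipliers, equal to $1/q$ with probability $q$ and to $0$ otherwise.

We omit instances with $a=0$. Let $G_m$ be the expectation of (13) at node $m$. In all four cases the mean $G$ is (13) with $\pi\equiv1$. We check the hypotheses of Theorem 5.3.

*Lipschitzness.* The map $\zeta\cdot(h\circ\xi)$ is $10/r$-Lipschitz and has norm at most $1$. The last term of (13) is $a/\Omega$-Lipschitz. So $G_m$ is Lipschitz with constant at most $31a/r\le L/2$.

*Noise.* The variance is zero in (a) and (b), and at most $a^2/q\le\sigma^2$ in (c) and (d).

*Heterogeneity.* We have $G_m=G$ except in (b). There, $G_m-G$ has norm at most $2a$ and is $20a/r$-Lipschitz. Its increment over a distance $t$ is at most $20a\min\{1,t/r\}\le\omega(t)$, by (2). For $\omega\equiv2D$ we also have $2a\le D$.

*Margin.* Put $\theta=1-\zeta\beta_N$ and $g=ar/4$. Where $\zeta<1$, we have $\langle x/\|x\|,x-x^*\rangle\ge\Omega\ge r$. Lemma C.1 then gives

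$$\langle G(x),x-x^*\rangle\ge\zeta\,ar(1-\beta_N)/4+(1-\zeta)ar\ge g\,\theta(x).$$

Finally, $\theta$ is $5/r$-Lipschitz, and $5/r\le\sqrt{L/g}$.

### C.3 No algorithm finishes the chain

**Lemma C.2.** *Let $n\ge NB\big(1+162\log(16(Q+1)NB)\big)$. In each of (a)–(d), for any algorithm, $\theta=1$ at all queries and at the output with probability at least $7/8$.*

*Proof.* Assign to each node a set $\mathcal K$ of known index pairs, initially empty. Its *frontier* is the first link with at most half of its pairs in $\mathcal K$, or $N+1$ if there is none. A call made with frontier $k$ adds all pairs $(i,j)$ with $i\le k$ and $\pi_{ij}\ne0$. At the end of a round, every set is replaced by the union of all sets. These sets depend only on the multipliers, and they never contain a pair beyond their frontier.

We first show that the final frontier is at most $N$ with probability at least $15/16$.

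- In (a), all nodes have frontier $t+1$ after $t$ calls.
- In (b), a node that can add link $k$ cannot add link $k+1$. The frontier advances by one per round.
- In (c), a given pair has a nonzero multiplier during a node's $\tau$ calls in a round with probability at most $1/4$. By Hoeffding's inequality, this happens to more than half of a link with probability at most $e^{-B/8}$. So with probability at least $1-MRNe^{-B/8}\ge15/16$, it happens for no node, round and link. If a round then starts at frontier $k$, no node passes frontier $k+1$, and the union has frontier at most $k+2$.
- In (d), the same estimate applies to all $Q$ calls together, and the frontier stays at $1$.

Now condition on the multipliers and on the algorithm's randomness. Consider a modified run in which each call is answered with $\xi_{ij}$ replaced by $0$ for all pairs outside the caller's current set $\mathcal K$. By Lemma C.1(4), the answer depends only on the query and on vectors $u_{ij}$ whose pairs are known after the call. By induction, each query $x$ is a function of $(u_{ij})_{(i,j)\in\mathcal K}$. The same holds for the output and the final set.

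Given these vectors, every other $u_{ij}$ is uniform on the unit sphere of a subspace of dimension at least $n-NB$. If $\|x\|\le3\Omega$, the cap bound gives

$$\Pr[\xi_{ij}(x)>1]\le\exp\Big(-\frac{n-NB}{162NB}\Big).$$

So with probability at least $15/16$, no such query or output has an unknown entry above $1$. For $\|x\|>3\Omega$ we have $\zeta=0$, so the answer does not involve the chain and $\theta=1$.

On this event, Lemma C.1(3) shows that the modified run is the true run. If the final frontier is also at most $N$, then Lemma C.1(4) gives $\theta=1$ throughout. ∎

### C.4 Lower bounds in Theorems 5.1 and 5.2

Apply Lemma C.2 to $\mathcal A'$, treating $P$ as shared randomness. Theorem 5.3 gives $\|F(\hat z)\|^2\ge cLar$ with probability at least $3/4$. By averaging, some fixed choice of $(u_{ij})$ and $P$ has $\mathbb E\|F(\hat z)\|^2\ge\frac34cLar$.

By (2), the values of $Lar$ in (a)–(d) are, up to absolute constants,

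$$\frac{L^2\Omega^2}K,\quad\min\Big\{\frac{L^2\Omega^2}R,\frac{L\Omega}{\sqrt R}\omega\Big(\frac\Omega{\sqrt R}\Big)\Big\},\quad\min\Big\{\frac{L^2\Omega^2}R,\frac{\sigma L\Omega}{\sqrt K}\Big\},\quad\min\Big\{L^2\Omega^2,\frac{\sigma L\Omega}{\sqrt{MK}}\Big\}.$$

Their sum is at least $\mathcal E(R,\tau)$, so the largest is at least $\mathcal E(R,\tau)/4$. The required dimension is $n+O(\log Q)=O(K\log^2Q)$, and $n$ may be increased freely. This proves Theorem 5.1.

Instance (b) needs only dimension $O(R\log Q)$. For $\omega(t)=\delta t$ with $\delta\le L$, it gives the bound $c\,\delta L\Omega^2/R$ whenever $Q\le\exp(cd/R)$. This proves Theorem 5.2. ∎

## D Proof of Corollary 5.4

*Upper bound.* Let $\Pi$ be the product of the mixing matrices in $l$ consecutive blocks. Iterating Assumption 4.5 from $Z=I$ gives

$$\mathbb E\|\Pi-\mathbf 1\mathbf 1^\top/M\|_F^2\le M(1-p)^l.$$

A zero entry of $\Pi$ contributes $M^{-2}$ to this squared norm. So all entries are positive except with probability at most $M^3(1-p)^l$. When they are, every ordered pair of nodes is joined by a time-respecting path.

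If nodes forward what they receive, an all-to-all exchange therefore takes $O(\chi\log M)$ iterations in expectation. Simulate the method of Theorem 5.1 with $\chi$ calls per round. Each node starts the next round once it holds all $M$ messages of the current one. This takes $O(\chi R\log M)$ iterations in expectation.

*Lower bound.* At the end of each block, independently, let $W^k=\mathbf 1\mathbf 1^\top/M$ with probability $p$. Let all other matrices be the identity. This network satisfies Assumption 4.5.

In $\chi R$ iterations the expected number of exchanges is at most $2R$. So with probability at least $1/2$ there are at most $4R$. Condition on this event, and grant an extra exchange every $\chi$ iterations. The result is a randomized algorithm with at most $5R$ rounds of at most $\chi$ calls each. Theorem 5.1 applies, and (2) gives $\mathcal E(5R,\chi)\ge\mathcal E(R,\chi)/5$. ∎
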